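# A Short Proof of Consistency for the Significance Analysis of Partially Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The SigPal test of Lu and Qiao (2015) asks whether two partially labeled classes could have come from one Gaussian distribution. Its main theoretical guarantee is that, for a well separated Gaussian mixture and a fixed sample size, the $p$-value tends to zero as the dimension grows. The existing proof relies on the geometric representation of high-dimensional data. We replace that theory by an elementary inequality that bounds the null distribution of the cluster index in terms of its one-dimensional counterpart, for every dimension and covariance matrix. The proof uses only Markov's inequality and the independence of the length and direction of a spherical Gaussian vector. It also removes two conditions on the mixture and the requirement that the covariance be known. A short derivation of the companion formula for the theoretical cluster index is included.

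## 1 Introduction

Any sample can be divided into two groups, so a proposed division has to be judged against what chance would produce. For high-dimensional, low-sample size (HDLSS) data, the SigClust test of Liu et al. (2008) does this by comparing the cluster index of the data with the indices of simulated Gaussian samples. Huang et al. (2015) improved the covariance estimate used in the simulation. Lu and Qiao (2015) adapted the method to data in which some class labels are observed, and called their test SigPal.

The power of these tests has been studied in several regimes. Kimes et al. (2017) treated a hierarchical version when both the sample size $n$ and the dimension $d$ grow, and Chakravarti et al. (2019) analyzed SigClust for fixed $d$. For fixed $n$ and $d\to\infty$, Liu et al. (2008, Theorem 1) proved consistency against a Gaussian mixture whose means differ by the same amount in each coordinate. The main theorem of Lu and Qiao (2015, Theorem 2) allows unequal differences.

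These last two results are the closest to this article, and their proofs share a plan: the observed index tends to zero, while a simulated index is unlikely to be small. The second part carries the difficulty. Lu and Qiao verify the moment, trace and mixing conditions of Hall et al. (2005), deduce that the simulated points are nearly equidistant, and convert this into bounds on two sums of squares.

We keep the plan, but need no limit theorem for the second part. The index of a sample is a weighted average of the indices of its coordinates. For a Gaussian sample with independent coordinates, the smallest index attainable in a coordinate is independent of the weights, and its distribution depends on $n$ alone. If an average is at most $t$, then at least half of its weight lies on terms that are at most $2t$. One application of Markov's inequality now gives a bound that involves neither the dimension nor the covariance.

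The ingredients are classical. The one-dimensional index is a monotone function of the statistic of Engelman and Hartigan (1969). Spherical symmetry across observations was used to obtain covariance-free tests by Läuter et al. (1998). The Markov step is a weighted form of the bound of Rüger (1978) for combining $p$-values; see Rüschendorf (1982) and Vovk and Wang (2020) for related bounds on averages. Our contribution is to apply these ideas to the cluster index. No result of these papers is assumed in the proofs.

Section 2 recalls the two tests. Section 3 states the results, numbered as in Lu and Qiao (2015), and Section 4 concludes. The proofs are in the appendix.

## 2 SigClust Test and SigPal Test

### 2.1 Cluster Index

A *split* of $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ is a partition of the indices into two groups $C_1,C_2$. Its cluster index is
$$
CI=\frac WT,\qquad W=\sum_{k=1}^2\sum_{i\in C_k}\|\boldsymbol x_i-\bar{\boldsymbol x}^{(k)}\|^2,\qquad T=\sum_{i=1}^n\|\boldsymbol x_i-\bar{\boldsymbol x}\|^2,
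$$
where $\bar{\boldsymbol x}^{(k)}$ is the mean of group $k$ and $\bar{\boldsymbol x}$ is the overall mean. An empty group contributes nothing to $W$.

We write $F_n$ for the distribution function of the smallest index, over all splits, of $n$ independent univariate $N(0,1)$ observations.

### 2.2 Testing Procedure

The null hypothesis is that the sample comes from a single Gaussian distribution. SigPal tests it as follows.

1. **Initialization.** An assignment rule extends the observed labels to a split of the whole sample. Let $\xi$ be its index.
2. **Simulation.** Variances $\hat\lambda_1,\dots,\hat\lambda_d\ge0$, not all zero, are specified or estimated. Draw $n$ independent points from $N(\mathbf 0,\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_d))$, label some at random, and extend the labels to a split. Let $\xi^*$ be its index.
3. **Testing.** The $p$-value $p$ is the fraction of $N_{Sim}$ such simulations in which $\xi^*<\xi$.

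SigClust is the case with no labels. Let $\mathcal D$ denote everything determined before the simulated points are drawn, including $\xi$ and the $\hat\lambda_j$. Then
$$
\mathbb E(p\mid\mathcal D)=\mathrm P(\xi^*<\xi\mid\mathcal D).\tag{1}
$$
We also allow $N_{Sim}=\infty$, in which case $p$ is the right side of (1).

## 3 Theoretical Property

We begin with the population formula, which is separate from the main theorem. Let $\boldsymbol X\sim N(\mathbf 0,\Sigma)$, and let the label $Y$ be an independent fair sign, observed independently with probability $\theta$. Lu and Qiao assign an unlabeled point by the sign of $\hat{\boldsymbol\omega}'\boldsymbol X$, where $\hat{\boldsymbol\omega}$ minimizes their $S^3$LDA criterion
$$
\mathbb E(Y-\boldsymbol\omega'\boldsymbol X)^2+C\,\mathbb E(1-|\boldsymbol\omega'\boldsymbol X|)_+\tag{2}
$$
over unit vectors. With $\boldsymbol m_\pm$ the means of the resulting classes, their theoretical cluster index is $TCI=(WSS_++WSS_-)/\mathbb E\|\boldsymbol X\|^2$, where
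$$
WSS_\pm=(1-\theta)\,\mathbb E\big[\|\boldsymbol X-\boldsymbol m_\pm\|^2\,\mathbb 1\{\pm\hat{\boldsymbol\omega}'\boldsymbol X>0\}\big]+\theta\,\mathbb E\|\boldsymbol X-\boldsymbol m_\pm\|^2.\tag{3}
$$

**Theorem 1.** *Let $\Sigma\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For all sufficiently large $C$, the minimizers of (2) are the unit eigenvectors for $\lambda_1$, and*
$$
TCI=1+\theta-\frac2\pi(1-\theta)^3\frac{\lambda_1}{\sum_j\lambda_j}.
$$

The case $\theta=0$ gives the formula of Huang et al. (2015). Definition (3), which we take from Lu and Qiao's proof, gives the labeled data mass $\theta$ in each class. With mass $\theta/2$ in each class, so that the total mass is one, the same calculation gives $1-\frac2\pi(1-\theta)^2\lambda_1/\sum_j\lambda_j$.

We turn to the main theorem. Consider the mixture $\eta N(\mathbf 0,\mathbf D)+(1-\eta)N(\boldsymbol\mu,\mathbf D)$, where $0<\eta<1$, $\boldsymbol\mu=(a_1,\dots,a_d)'$ and $\mathbf D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. We condition on the component memberships of the observations, and write $\xi_0$ for the index of the split by component. Lu and Qiao prove that $p\to0$ in probability when $n\geq 3$ is fixed, both components are represented, $\mathbf D$ is known, and
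$$
\sum_j\lambda_j=O(d^\beta),\qquad \sum_ja_j^2\asymp d,\qquad \sum_ja_j^2\lambda_j=O(d^\gamma),\qquad \max_j\{\lambda_j+\eta(1-\eta)a_j^2\}\le M,\tag{4}
$$
for constants $\beta<1$, $\gamma<2$ and $M$.

Two points in this statement are fixed by their proof. First, the second condition is printed as $O(d)$ but is used as an exact order. As a mere upper bound it would admit $\boldsymbol\mu=\mathbf 0$, for which the null hypothesis is true. Second, the observed index is evaluated at the split by component, that is, $\xi=\xi_0$.

**Theorem 2.** *Fix $n\ge3$, and suppose that each component of the mixture contributes at least one observation. Assume that, as $d\to\infty$,*
$$
\operatorname{tr}(\mathbf D)/\|\boldsymbol\mu\|^2\to0,\tag{5}
$$
*and that $\xi=\xi_0$ or, more generally, $\xi\le\xi_0+o_p(1)$. Then the SigPal $p$-value converges to $0$ in probability. This holds for any known or estimated variances $\hat\lambda_j$, any assignment rule for the simulated data, and any $N_{Sim}$.*

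The first two conditions in (4) make the ratio in (5) of order $O(d^{\beta-1})$, so Theorem 2 contains the theorem of Lu and Qiao. The other two conditions and the knowledge of $\mathbf D$ are not needed.

The freedom in the $\hat\lambda_j$ matters even when the covariance is known. The mixture has covariance $\mathbf D+\eta(1-\eta)\boldsymbol\mu\boldsymbol\mu'$. The earlier proof simulates with the diagonal entries of this matrix, whereas the SigPal algorithm calls for its eigenvalues. Under (5), one eigenvalue carries almost the whole trace, so points simulated with the eigenvalues do not become equidistant. Theorem 2 covers both choices.

The condition on $\xi$ is also met by natural data-driven rules, when the observed labels identify the components. It holds if the index is minimized over the splits that respect the labels, since the split by component is one of them. It also holds for constrained $2$-means started at the labeled class means (Basu et al., 2002), as we check at the end of the appendix. Some condition is necessary, because an arbitrary rule can mix the components and give an index near one. As in the earlier proof, no claim is made that a particular tuning of $S^3$LDA recovers the components.

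## 4 Conclusion

The consistency of SigPal, and with it that of SigClust, follows from the finite-sample inequality
$$
\mathbb E(p\mid\mathcal D)\le2F_n(2\xi).
$$
For fixed $n$, a sufficiently small observed index is therefore significant against every Gaussian null at once. The growth of the dimension serves only to make the observed index small. The inequality concerns power; the size of the test still depends on how well the covariance is estimated.

## Appendix. Technical proofs

### Proof of Theorem 1

Let $G\sim N(0,1)$ and $\sigma=(\boldsymbol\omega'\Sigma\boldsymbol\omega)^{1/2}\in[0,\sqrt{\lambda_1}]$. Criterion (2) equals $1+\sigma^2+C\,\mathbb E(1-\sigma|G|)_+$. Its derivative in $\sigma$ is
$$
2\sigma-C\,\mathbb E\big[|G|\,\mathbb 1\{\sigma|G|<1\}\big]\le2\sqrt{\lambda_1}-C\,\mathbb E\big[|G|\,\mathbb 1\{\sqrt{\lambda_1}|G|<1\}\big],
$$
which is negative for large $C$. The minimizers are then the unit vectors that maximize $\sigma$, namely the eigenvectors for $\lambda_1$.

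Put $S=\operatorname{sign}(\hat{\boldsymbol\omega}'\boldsymbol X)$ and $\tau=\sum_j\lambda_j=\mathbb E\|\boldsymbol X\|^2$. The part of $\boldsymbol X$ orthogonal to $\hat{\boldsymbol\omega}$ is independent of $S$, so
$$
\boldsymbol b:=\mathbb E(S\boldsymbol X)=\sqrt{2\lambda_1/\pi}\;\hat{\boldsymbol\omega}.
$$
Labeled points have mean zero in either class. Hence $\boldsymbol m_\pm=\pm(1-\theta)\boldsymbol b$, and expanding squares gives
$$
A:=\mathbb E\|\boldsymbol X-S\boldsymbol m_+\|^2=\tau-(1-\theta^2)\|\boldsymbol b\|^2,\qquad B:=\mathbb E\|\boldsymbol X-\boldsymbol m_\pm\|^2=\tau+(1-\theta)^2\|\boldsymbol b\|^2.
$$
By (3),
$$
WSS_++WSS_-=(1-\theta)A+2\theta B=(1+\theta)\tau-(1-\theta)^3\|\boldsymbol b\|^2.
$$
Dividing by $\tau$ gives the formula. $\square$

### Proof of Theorem 2

*The simulated index.* Condition on $\mathcal D$, and discard the coordinates with $\hat\lambda_j=0$. For the $n$ simulated values in coordinate $j$, let $T_j$ be the total sum of squares and $c_j$ the smallest index over all splits. Put $w_j=T_j/\sum_kT_k$. Sums of squares add over coordinates, so whichever split is chosen,
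$$
\xi^*\ge\sum_jw_jc_j.
$$

After centering, the values in coordinate $j$ form a spherical Gaussian vector in the hyperplane $\{\boldsymbol u\in\mathbb R^n:\sum_iu_i=0\}$. Its squared length is $T_j$, while $c_j$ depends only on its direction. Length and direction are independent, and so are different coordinates. Thus $c_j$ is independent of $w_j$ and has distribution function $F_n$.

If $\xi^*\le t$, the coordinates with $c_j>2t$ have total weight at most $1/2$. Markov's inequality therefore gives, for all $t\ge0$,
$$
\mathrm P(\xi^*\le t)\le\mathrm P\Big(\sum_jw_j\mathbb 1\{c_j\le2t\}\ge\tfrac12\Big)\le2\sum_j\mathbb E(w_j)\,F_n(2t)=2F_n(2t).\tag{6}
$$
Since $n\ge3$, every split puts two values in the same group, and the values are almost surely distinct. There are finitely many splits, so $c_j>0$ almost surely. Hence $F_n(t)\to F_n(0)=0$ as $t\downarrow0$.

*The observed index.* Let $R^2$ be the sum of the squared distances from the observations to their component means, $\mathbf 0$ or $\boldsymbol\mu$. Then $\mathbb ER^2=n\operatorname{tr}(\mathbf D)$, so $R/\|\boldsymbol\mu\|\to0$ in probability by (5) and Markov's inequality.

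A group mean minimizes the sum of squared distances, so the split by component has $W\le R^2$. Take $\boldsymbol x_i$ and $\boldsymbol x_l$ from different components. On the event $R<\|\boldsymbol\mu\|/4$, whose probability tends to one,
$$
T\ge\tfrac12\|\boldsymbol x_i-\boldsymbol x_l\|^2\ge\tfrac12(\|\boldsymbol\mu\|-2R)^2\ge\|\boldsymbol\mu\|^2/8,
$$
and so $\xi_0\le8R^2/\|\boldsymbol\mu\|^2$. Therefore $\xi_0$, and with it $\xi$, tends to $0$ in probability.

*Conclusion.* The function $F_n$ does not depend on $d$. By (1), (6) and bounded convergence,
$$
\mathbb E\,p\le2\,\mathbb E\,F_n(2\xi)\to0.
$$
Since $p\ge0$, it follows that $p\to0$ in probability. $\square$

### Remark on constrained 2-means

Suppose that each component has a labeled observation. The algorithm starts from the two labeled class means and keeps the labeled points in their classes. It then alternates between assigning each unlabeled point to the nearer center and recomputing the centers.

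Any average of observations from one component lies within $R$ of that component's mean. On the event $R<\|\boldsymbol\mu\|/4$, each observation is therefore within $2R$ of its own center and at distance at least $\|\boldsymbol\mu\|-2R>2R$ from the other. The first iteration thus returns the split by component, and by the same argument so does every later one. Hence $\mathrm P(\xi=\xi_0)\to1$.
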